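# Kronecker Trend Filtering on Graph Total Variation Classes: Dimension, Parity and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph trend filtering (GTF) and Kronecker trend filtering (KTF) are two $k$th order extensions of total variation denoising on a $d$-dimensional grid with $n$ nodes. Each has been studied over the ball of its own penalty. We ask whether KTF is also minimax over the ball of the GTF penalty. The two penalties are not equivalent, so bounds stated in terms of the KTF penalty cannot show this. We answer the question up to constants for all $k\ge1$ and $d\ne 2k+2$. If $d<2k+2$, KTF is minimax, with no logarithmic factor lost. If $d>2k+2$, the answer depends on parity: KTF is minimax for even $k$, and loses a factor of exact order $\log n$ for odd $k$, even with the best tuning. The upper bounds come from a new oracle inequality in which strong features of the signal are charged only a sublinear power of their size.

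## 1 Introduction

Let $V=\{1,\dots,N\}^d$ be a grid with $d\geq 2$ and $n=N^d$ nodes. We observe

$$y=\theta_0+\epsilon,\qquad \epsilon\sim N(0,I_n).$$

Other noise levels follow by rescaling. Fix $k\ge1$ and put $r=k+1$. Let $D_j$ be the forward difference in direction $j$, let $D$ be the edge incidence matrix, and let $L=D^TD$. The penalty operators of KTF [15] and GTF [18] are, respectively,

$$\Delta\theta=(D_1^r\theta,\dots,D_d^r\theta),\qquad G=\begin{cases}DL^{k/2}&k\text{ even},\\ L^{(k+1)/2}&k\text{ odd}.\end{cases}$$

Here $D_j^r\theta$ is defined on $V_j=\{x\in V:x_j\le N-r\}$. The KTF estimator is

$$\hat\theta=\operatorname*{argmin}_{\theta}\ \tfrac12\|y-\theta\|_2^2+\lambda\|\Delta\theta\|_1, \tag{1}$$

and the GTF and KTF classes are

$$\mathcal T(C_n)=\{\theta:\|G\theta\|_1\le C_n\},\qquad \widetilde{\mathcal T}(C_n)=\{\theta:\|\Delta\theta\|_1\le C_n\}.$$

**Motivation.** Sadhanala, Wang, Sharpnack and Tibshirani [15] introduced both classes. For $d=2$ they proved that each estimator is optimal over its own class up to logarithms. They also gave reasons to prefer KTF: it preserves polynomials, it can be interpolated off the grid, and its class contains a Hölder ball. Does a user who follows this advice lose anything on the signals for which GTF was designed?

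There is reason to expect a loss. GTF controls sums of derivatives, within which large terms may cancel, while KTF pays for each term. In fact $\|\Delta\theta\|_1/\|G\theta\|_1$ is unbounded as $n$ grows. We determine when this gap between the penalties shows up in the risk.

**Related work.** Error bounds for KTF were obtained in [9] for $k=0$, in [15] for $d=2$, and in [16] for all $k,d$. The higher-order bounds depend on the signal through $\|\Delta\theta_0\|_1$. Combined with the routine estimate $\|\Delta\theta\|_1\lesssim\|G\theta\|_1\log n$, they miss the minimax rate over $\mathcal T(C_n)$ by $(\log n)^{3/(k+2)}$ when $d=2$, and by $\log n$ when $d>2k+2$. Minimax lower bounds for $\mathcal T(C_n)$ appear in [15, 16]. We know of no earlier study of KTF over this class. Penalties of the wrong *order* are studied in [2], whereas here the orders agree. The inequivalence of the penalties is an instance of Ornstein's non-inequality [12]; see [10] for quantitative versions.

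Our proofs borrow several ideas. Approximate dual certificates are familiar from source conditions [6] and interpolating vectors [13]. Weak $\ell_1$ spaces govern the bias of coefficientwise $\ell_1$ penalties [11]. The parity effect comes from the weak $\ell_1$ theorem for functions of bounded variation of Cohen, Dahmen, Daubechies and DeVore [7]. We prove the version we need by restricting to lines, as in [5]. Other debts are noted where they occur.

**Summary of contributions.**

- We prove an oracle inequality for KTF that discounts strong features of the signal (Theorem 1).
- We deduce upper bounds for KTF over the GTF class (Theorem 2).
- For odd $k$ and $d>2k+2$, we construct signals in the GTF class that KTF erases (Theorem 3).

Together these give the following mean squared errors over $\mathcal T(C_n)$. All are sharp up to constants in the ranges of $C_n$ stated in Corollary 1.

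| Regime | Minimax risk | Best tuned KTF |
|---|---|---|
| $d<2k+2$ | $(C_n/n)^{2d/(2k+2+d)}$ | $(C_n/n)^{2d/(2k+2+d)}$ |
| $d>2k+2$, $k$ even | $C_n(\log n)^{1/2}/n$ | $C_n(\log n)^{1/2}/n$ |
| $d>2k+2$, $k$ odd | $C_n(\log n)^{1/2}/n$ | $C_n(\log n)^{3/2}/n$ |

**Notation.** Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$, $d$ and the exponent $a$ of Section 4. We take $n$ large. For lattice points, $|x|$ is the maximum norm. We write $\|\cdot\|_{p,S}$ for the $\ell_p$ norm over $S$. For $\mathcal K\subseteq\mathbb R^n$, let

$$R_\lambda(\mathcal K)=\sup_{\theta_0\in\mathcal K}\frac1n\,\mathbb E\|\hat\theta-\theta_0\|_2^2$$

be the worst-case risk of (1), and let $R(\mathcal K)$ be the minimax risk over all estimators.

## 2 Comparing the two classes

The GTF class lies in a KTF class of larger radius. All proofs are in the supplement.

**Lemma 1.** *For every $\theta\in\mathbb R^n$,*

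$$\|\Delta\theta\|_1\lesssim\|G\theta\|_1\cdot\begin{cases}\log n&k\text{ odd},\\ \sqrt{\log n}&k\text{ even}.\end{cases}$$

**Remark 1.** Neither factor can be replaced by a constant. The derivative $\partial_1^r$ is not a linear combination of the differential operators that $G$ discretizes. By [12], its $L_1$ norm is therefore not controlled by theirs on smooth compactly supported functions, and we may sample such functions on a fine grid.

## 3 Upper bounds for Kronecker trend filtering

**An oracle inequality.** Call $f=(f^1,\dots,f^d)$, indexed like $\Delta\theta$, a *bump of width $\ell\ge1$ and height $t$* if, for some center $x_0\in V$,

$$|f^j(x)|+\ell\,|f^j(x')-f^j(x)|\le t\,(1+|x-x_0|/\ell)^{-d-1}$$

for all $j$ and all $x,x'\in V_j$ with $|x-x'|\le1$.

If $d<2r$, let $h$ be the largest power of two with $h^{r-d/2}\le\lambda$. If $d>2r$, let $h=\infty$. Put $\delta=1/(8d+16r)$ and define

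$$\mathcal B_\lambda(\theta_0)=\inf\Big\{\|\bar\theta-\theta_0\|_2^2+\lambda\|e\|_1+\lambda^2\sum_i\ell_i^{\,d-2r}\tau_i^{1-\delta}\Big\}. \tag{2}$$

The infimum is over all $\bar\theta$ and all finite decompositions $\Delta\bar\theta=e+\sum_if_i$, where $f_i$ is a bump of width $\ell_i\le h$ and height $\tau_i\lambda\ell_i^{-2r}$, with $\tau_i\ge1$.

**Theorem 1.** *Let $\theta_0\in\mathbb R^n$ be arbitrary.*

*(i) If $d<2r$ and $1\le\lambda\le N^{r-d/2}$, then*
$$\mathbb E\|\hat\theta-\theta_0\|_2^2\lesssim\mathcal B_\lambda(\theta_0)+nh^{-d}.$$

*(ii) If $d>2r$ and $\lambda\ge A\sqrt{\log n}$ for a large enough constant $A$, then*
$$\mathbb E\|\hat\theta-\theta_0\|_2^2\lesssim\mathcal B_\lambda(\theta_0)+\|\Delta\theta_0\|_1+1.$$

**Remark 2.** Using no bumps gives the usual cost $\|\bar\theta-\theta_0\|_2^2+\lambda\|\Delta\bar\theta\|_1$, which charges a bump about $\lambda^2\ell^{d-2r}\tau$. The height $\lambda\ell^{-2r}$ is where keeping a feature of width $\ell$ costs as much in (1) as erasing it. Theorem 1 discounts features that are $\tau$ times stronger than this by $\tau^{-\delta}$. In part (ii) the full penalty still appears, but its coefficient is a constant instead of $\lambda$.

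**Error bounds over the GTF class.** The discount removes the logarithms of Lemma 1 in two situations.

**Lemma 2.** *Let $\theta_0\in\mathcal T(C_n)$, and let $\lambda$ be as in Theorem 1. If $d<2r$, then $\mathcal B_\lambda(\theta_0)\lesssim\lambda C_n+nh^{-d}$. If $d>2r$ and $k$ is even, then $\mathcal B_\lambda(\theta_0)\lesssim\lambda C_n$.*

Informally, a cube of side $\ell$ has $\tau\asymp1$ when $G\theta_0$ puts mass about $\lambda\ell^{d-2r}$ on it, and we must avoid charging the same mass at many scales. If $d<2r$, this threshold decreases along an increasing chain of cubes while the mass increases, so the two cross only once. If $k$ is even, $G\theta_0$ is a gradient. Its mass is then spread along hypersurfaces and grows like $\ell^{d-1}$, faster than the threshold.

**Theorem 2.** *(i) If $d<2r$, $N^{d/2-r}\le C_n\le n$ and $\lambda=(n/C_n)^{(2r-d)/(2r+d)}$, then*

$$R_\lambda(\mathcal T(C_n))\lesssim(C_n/n)^{2d/(2r+d)}.$$

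*(ii) If $d>2r$, $C_n\ge1$ and $\lambda=A\sqrt{\log n}$, then*

$$R_\lambda(\mathcal T(C_n))\lesssim\frac{C_n}{n}\cdot\begin{cases}(\log n)^{1/2}&k\text{ even},\\(\log n)^{3/2}&k\text{ odd}.\end{cases}$$

## 4 Lower bounds and minimax rates

For odd $k$, the vector $G\theta_0$ is arbitrary apart from summing to zero. When $d>2r$ it can be concentrated on a subspace of dimension $d-2r$, and then it sits at the threshold at every scale. This produces a real loss.

**Theorem 3.** *Let $k$ be odd, $d>2r$, and $n^a\le C_n\le n^{1-a}$ for a fixed $a>0$. Then*

$$\inf_{\lambda\ge0}R_\lambda(\mathcal T(C_n))\gtrsim C_n(\log n)^{3/2}/n.$$

**Corollary 1.** *Assume either $d<2r$ and $N^{d/2-r}\le C_n\le n$, or $d>2r$ and $n^a\le C_n\le n^{1-a}$. Then the rates in the table of Section 1 hold. In particular,*

$$\frac{\inf_\lambda R_\lambda(\mathcal T(C_n))}{R(\mathcal T(C_n))}\asymp\begin{cases}\log n&\text{if }d>2k+2\text{ and }k\text{ is odd},\\ 1&\text{otherwise}.\end{cases}$$

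**Remark 3.** Both ranges contain the canonical radius $C_n=n^{1-r/d}$ of [15]. For $d=2,3$ and every $k\ge1$ we have $d<2r$, so KTF is minimax over the GTF class. The smallest case of Theorem 3 is $k=1$, $d=5$.

**Remark 4.** The signals in Theorem 3 can be taken to vanish near the boundary. The loss is thus unrelated to the boundary effect in Lemma 4 of [15].

## 5 Discussion

For images and volumes, choosing KTF costs only a constant factor over the GTF class, although the KTF penalty is not controlled there. Above dimension $2k+2$, the gap between the penalties is harmless for even orders and is paid in full for odd orders.

Our results do not cover the critical dimension $d=2k+2$. They also concern deterministic tuning parameters, so Theorem 3 says nothing about a data-dependent choice of $\lambda$.

# Supplement

Three standard constructions are used throughout.

**Reflection.** Even reflection extends $\theta$ to the torus $\mathbb T=(\mathbb Z/2N\mathbb Z)^d$ and commutes with the Laplacian. The periodic GTF operator therefore maps the extension to a vector $\mu$ with $\|\mu\|_1=2^d\|G\theta\|_1$.

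**Boxes.** For each power of two $\ell\le N$, cut $\{1,\dots,N\}$ into consecutive intervals of length $\ell$, merging any remainder with the last one. Products of these intervals are *boxes* $Q$ of side $\ell_Q=\ell$. They form a tree with bounded branching. Boxes in $\mathbb T$ are defined likewise. We write $Q^+$ for the union of $Q$ and the boxes of the same side that touch it.

**Frequency bands.** For $\ell=1,2,4,\dots$, fix smooth, real, even, $2\pi$-periodic functions $\hat\psi_\ell$. They are supported where $|\xi|\asymp1/\ell$ and satisfy $|\partial^\alpha\hat\psi_\ell|\lesssim\ell^{|\alpha|}$ and $\sum_{\ell'\le\ell}\hat\psi_{\ell'}^2=1$ for $|\xi|\ge1/\ell$.

Say that a periodic symbol $m$ has order $-s$ if $|\partial^\alpha m(\xi)|\lesssim|\xi|^{-s-|\alpha|}$ on $[-\pi,\pi]^d\setminus\{0\}$. By integration by parts, the kernel $K$ of $m\hat\psi_\ell$ or $m\hat\psi_\ell^2$, on $\mathbb Z^d$ or $\mathbb T$, then satisfies

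$$|D^\alpha K(x)|\lesssim\ell^{\,s-d-|\alpha|}(1+|x|/\ell)^{-M} \tag{A.1}$$

for any fixed $M$. The symbols of $G$ and $\Delta$ have left inverses of order $-r$.

## A.1 Proof of Lemma 1

Normalize $\|\mu\|_1=1$. The map $\mu\mapsto D_j^r\theta$ has order $0$. Summing (A.1) over the $O(\log n)$ bands gives the bound $\log n$.

Now let $k$ be even, so that $\mu=D\varphi$ with $\varphi=L^{k/2}\theta$. In this proof $|\cdot|$ is Euclidean.

**Passing to the continuum.** Let $\chi$ be a smooth even cutoff supported in $(-\pi,\pi)^d$ and equal to one near $0$. Let $F$ be the trigonometric polynomial on $(\mathbb R/2N\mathbb Z)^d$ with coefficients $\chi\hat\varphi$. The multipliers $\chi(\xi)\,i\xi_j/(e^{i\xi_j}-1)$ are smooth, so $\int|\nabla F|\lesssim1$.

Fix $j$, put $\omega(\xi)=\xi_j^r/|\xi|^k$, and let $H$ have coefficients $i\omega\hat F$. On the lattice, $D_j^r\theta-(-1)^{k/2}H$ is obtained from $D_j\varphi$ by a symbol of order $1$. Its kernel is summable by (A.1). Since $H$ is band-limited, $\sum_{x\in\mathbb T}|H(x)|\lesssim\int|H|$. It remains to prove $\int|H|\lesssim\sqrt{\log n}$.

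**Telescoping across scales.** We use monotonicity of an $L_1$ norm under smoothing, in the spirit of [17]. Let $P_t$ be the Poisson semigroup, and set

$$M_t=P_t\nabla F,\qquad\Lambda_t=P_tH-\omega(M_t),\qquad E(t)=\int|M_t|.$$

Then $E$ is nonincreasing and $E(0)\lesssim1$. Unless $\nabla F\equiv0$, analyticity gives $M_t(x)\ne0$ for almost all $(x,t)$. Fix such a pair, let $v=M_t(x)/|M_t(x)|$, and let $\pi$ project onto $v^\perp$.

The function $\omega$ is odd and homogeneous of degree one, so $\omega(\xi)-\nabla\omega(v)\cdot\xi$ vanishes on the whole line $\mathbb Rv$. It can therefore be written as $q(\xi)\cdot\pi\xi$, where $q$ is homogeneous of degree zero and smooth on the sphere, uniformly in $v$. To see this, use Taylor's formula near $\pm v$ and divide by $|\pi\xi|^2$ elsewhere.

Thus $\partial_t\Lambda_t(x)$ is the value at $x$ of the multiplier $-|\xi|e^{-t|\xi|/2}q(\xi)$ applied to $\pi M_{t/2}$. A dyadic decomposition bounds the kernel of this multiplier by $C(t+|x|)^{-d-1}$, and hence by $C/t$ times the kernel of $P_{t/2}$. Since $|\pi w|^2\le2|w|(|w|-v\cdot w)$, Cauchy–Schwarz gives

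$$|\partial_t\Lambda_t|\lesssim t^{-1}\big(P_{t/2}|M_{t/2}|\big)^{1/2}\big(P_{t/2}|M_{t/2}|-|M_t|\big)^{1/2}.$$

Integrating in $x$ yields $\int|\partial_t\Lambda_t|\lesssim t^{-1}(E(t/2)-E(t))^{1/2}$. Also $\int_0^\infty(E(t/2)-E(t))\,dt/t\lesssim1$. By Cauchy–Schwarz in $t$,

$$\int|\Lambda_{1/n}-\Lambda_n|\lesssim\sqrt{\log n}.$$

Finally, $\int|\omega(M_t)|\lesssim1$. The function $H$ has $O(n)$ Fourier coefficients, each $O(1/n)$, at frequencies $1/N\lesssim|\xi|\lesssim1$. Hence $\int|H-P_{1/n}H|+\int|P_nH|\lesssim1$, and the result follows. □

## A.2 Proof of Theorem 1

Fix an admissible decomposition in (2), and let $\mathcal B$ be its cost. Let $u$ and $\beta$ be given by Lemma A.1 below. Write

$$\operatorname{gap}(f)=\|f\|_1-\langle u,f\rangle,\qquad v=\hat\theta-\bar\theta,\qquad z=\Delta\hat\theta.$$

Optimality in (1) gives $\langle\hat\theta-y,v\rangle\le\lambda(\|\Delta\bar\theta\|_1-\|z\|_1)$. Rearranging and applying Lemma A.1,

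$$\begin{aligned}\|v\|_2^2+\lambda\operatorname{gap}(z)&\le\langle\theta_0-\bar\theta-\lambda\Delta^Tu,v\rangle+\lambda\operatorname{gap}(\Delta\bar\theta)+\langle\epsilon,v\rangle\\&\le C\sqrt{\mathcal B}\,\|v\|_2+C\mathcal B+\langle\epsilon,v\rangle.\end{aligned}\tag{A.2}$$

We expand the noise in piecewise polynomial wavelets [1]. Let $\Pi_Q$ be the orthogonal projection onto polynomials on $Q$ of degree at most $k$ in each variable. For $\ell_Q\ge2$, put

$$W_Q=\sum_{Q'\text{ child of }Q}\Pi_{Q'}-\Pi_Q.$$

These are mutually orthogonal projections of bounded rank, and $\epsilon=\Pi_V\epsilon+\sum_QW_Q\epsilon$. The variables $X_Q=\|W_Q\epsilon\|_2$ are independent with uniformly Gaussian tails.

The projection $\Pi_Q$ is a tensor product of univariate projections that are bounded on $\ell_1$. Applying the univariate Poincaré inequality one coordinate at a time gives $\|v-\Pi_Qv\|_{1,Q}\lesssim\ell_Q^r\|\Delta v\|_{1,Q}$. Also $\|W_Q\epsilon\|_\infty\lesssim\ell_Q^{-d/2}X_Q$. Therefore

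$$|\langle W_Q\epsilon,v\rangle|\lesssim\ell_Q^{\,r-d/2}X_Q\|\Delta v\|_{1,Q}. \tag{A.3}$$

**Part (i).** Call $Q$ *quiet* if $\ell_Q\le\min(h,\min_Q\beta)$ and $X_Q\le c_0(h/\ell_Q)^{1/8}$. For $\ell\le h$ we have $\ell^{r-d/2}\le\lambda(\ell/h)^{1/2}$. Summing a geometric series and using Lemma A.1(c), we get, for small $c_0$,

$$\sum_{Q\text{ quiet}}|\langle W_Q\epsilon,v\rangle|\le\lambda\big\langle1-|u|,|\Delta v|\big\rangle\le\lambda\operatorname{gap}(z)+\lambda\operatorname{gap}(\Delta\bar\theta).$$

Let $\epsilon'$ be the sum of the other terms in the expansion of $\epsilon$. Then (A.2) yields $\|v\|_2^2\lesssim\mathcal B+\|\epsilon'\|_2^2$.

There are $O(nh^{-d})$ boxes of side greater than $h$. By Lemma A.1(d), $O(\mathcal B)$ others fail the first condition for being quiet. The boxes that fail the second condition contribute expected energy

$$\lesssim\sum_{\ell\le h}n\ell^{-d}e^{-c(h/\ell)^{1/4}}\lesssim nh^{-d}.$$

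So $\mathbb E\|\epsilon'\|_2^2\lesssim\mathcal B+nh^{-d}$, which proves (i).

**Part (ii).** Here $r-d/2\le-1/2$. With $Y=\sum_Q\ell_Q^{-1/2}X_Q1_Q$, inequality (A.3) gives

$$|\langle\epsilon-\Pi_V\epsilon,v\rangle|\lesssim\|Y\Delta v\|_1. \tag{A.4}$$

On the event of Lemma A.3, it follows that

$$\langle\epsilon,v\rangle\lesssim\|z\|_1+\sqrt{\log n}\,\operatorname{gap}(z)+\|(Y+\gamma)\Delta\bar\theta\|_1+(\|\Pi_V\epsilon\|_2+\|\gamma\|_2)\|v\|_2.$$

We have $\mathbb E(Y+\gamma)\lesssim1$ pointwise and $\mathbb E\|\gamma\|_2\lesssim\sqrt{\mathcal B}$. By Markov's inequality, with probability at least $3/4$,

$$\langle\epsilon,v\rangle\lesssim\|z\|_1+\|\Delta\bar\theta\|_1+\sqrt{\log n}\,\operatorname{gap}(z)+(1+\sqrt{\mathcal B})\|v\|_2.$$

For every $\theta$, the definition of the gap implies

$$\|\Delta\theta\|_1\le\operatorname{gap}(\Delta\theta)+\|\Delta\theta_0\|_1+\|\Delta^Tu\|_2\|\theta-\theta_0\|_2.$$

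Apply this to $\hat\theta$ and $\bar\theta$, and substitute into (A.2). For large $A$, the left side absorbs all multiples of $\operatorname{gap}(z)$. Hence

$$\|\hat\theta-\theta_0\|_2^2\lesssim\mathcal B+\|\Delta\theta_0\|_1+1$$

with probability at least $3/4$. Since $\|\hat\theta-\theta_0\|_2$ is a 1-Lipschitz function of $\epsilon$, Gaussian concentration gives the same bound in expectation. □

## A.3 Lemma A.1

This lemma builds a smooth approximation to the sign of $\Delta\bar\theta$. The function $\beta$ is its local bandwidth.

**Lemma A.1.** *Given a decomposition in (2) of cost $\mathcal B$, there are $u=(u^1,\dots,u^d)$ and $\beta:\mathbb Z^d\to(0,\infty]$, with $u^j$ supported in $V_j$ and $\|u\|_\infty\le1$, such that:*

*(a) $\lambda(\|\Delta\bar\theta\|_1-\langle u,\Delta\bar\theta\rangle)\lesssim\mathcal B$;*

*(b) first differences of $u$ at $x$ are $O(1/\beta(x))$, and $\lambda^2\|\Delta^Tu\|_2^2\lesssim\lambda^2\|\beta^{-r}\|_2^2\lesssim\mathcal B$.*

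*If $d<2r$, then also:*

*(c) $1-|u^j(x)|\ge\min(1,\beta(x)/h)^{1/4}$;*

*(d) the number of boxes with $\min_Q\beta<\ell_Q\le h$ is $O(\mathcal B)$.*

*Proof.* Let $U_i$ be the cube of radius $\ell_i\tau_i^{4\delta}$ about the center of $f_i$. Let $b_i\in2^{\mathbb Z}$ satisfy $b_i\le\ell_i\tau_i^{-4\delta}<2b_i$.

For each $b\in2^{\mathbb Z}$, take a probability kernel $p_b$ supported in $\{|x|<b\}$ whose differences of order $q\le r$ have $\ell_1$ norm $O(b^{-q})$. For $b\le1$ this is the point mass. Set

$$\Omega_b=\bigcup_{b_i=b}U_i,\qquad\chi_b=p_b*1\{\operatorname{dist}(\cdot,\Omega_b)<b\},\qquad F_b=\sum_{b_i\ge b}f_i.$$

Let $s_b^j(x)=\operatorname{sign}F_b^j(x)$ if $\operatorname{dist}(x,\mathbb Z^d\setminus V_j)\ge b$, and $s_b^j(x)=0$ otherwise. For $b\le h$, put $w_b=(b/h)^{1/4}$ and $u_b=(1-w_b)\,p_b*s_b$.

Starting from zero above the largest $b_i$, overwrite from coarse to fine:

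$$u^{(b)}=\chi_bu_b+(1-\chi_b)u^{(2b)}.$$

Let $u$ be the final result. Let $\beta(x)$ be the least $b$ with $\operatorname{dist}(x,\Omega_b)\le2b+r$, or $\infty$ if there is none.

At each $x$, the value $u(x)$ is a convex combination of $0$ and values $u_b(x)$ with $b\ge\beta(x)$. This gives the support condition, $\|u\|_\infty\le1$, and (c).

For (b), let $A_q(b)=\max_j\|D_j^qu^{(b)}\|_\infty$. The product rule gives

$$A_q(b)\le A_q(2b)+Cb^{-q}+C\sum_{q'<q}b^{q'-q}A_{q'}(2b).$$

By induction on $q$, we get $A_q(b)\lesssim b^{-q}$ for $q\le r$. Within distance $r$ of $x$ we have $u=u^{(\beta(x))}$. This proves the bound on first differences and $|\Delta^Tu|\lesssim\beta^{-r}$. Since $4\delta(d+2r)=1/2$,

$$\|\beta^{-r}\|_2^2\lesssim\sum_i|U_i|\,b_i^{-2r}\lesssim\sum_i\ell_i^{d-2r}\tau_i^{1/2}\le\mathcal B/\lambda^2.$$

For (d), each box counted lies within distance $2b_i+r$ of some $U_i$ with $b_i<\ell_Q$. For a given $i$, the number of such boxes is

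$$\lesssim\sum_{b_i<\ell\le h}\big(1+\ell_i\tau_i^{4\delta}/\ell\big)^d\lesssim\tau_i^{8\delta d}(h/b_i)^{2r-d}\lesssim\lambda^2\ell_i^{d-2r}\tau_i^{1/2}.$$

For (a), let $f=\sum_if_i$. Fix a component $j$, omitted from the notation, and a point $x\in V_j$. If $x\in U_i$, then $\chi_{b_i}(x)=1$, so only values $u_b(x)$ with $b\le b_i$ enter the convex combination. Thus, for each $b$ that enters,

$$|f(x)-F_b(x)|\le\sum_i|f_i(x)|\,1\{x\notin U_i\}.$$

If the initial value $0$ enters, the same bound holds with $F_b$ replaced by $0$. Next,

$$|F_b(x)|-F_b(x)\operatorname{sign}F_b(x')\le2|F_b(x)-F_b(x')|.$$

Averaging these inequalities bounds $|f(x)|-u(x)f(x)$ by a constant times

$$\sum_i\Big[|f_i(x)|\Big(1\{x\notin U_i\}+w_{b_i}+1\{\operatorname{dist}(x,\mathbb Z^d\setminus V_j)<2b_i\}\Big)+\max_{x'\in V_j,\ |x'-x|<b_i}|f_i(x)-f_i(x')|\Big].$$

The envelope of $f_i$ has total mass $O(\lambda\tau_i\ell_i^{d-2r})$. After summing over $x$, the four terms contribute fractions of this mass of order at most $\tau_i^{-4\delta}$, $\tau_i^{-\delta}$, $b_i/\ell_i$ and $b_i/\ell_i$. Each is at most $\tau_i^{-\delta}$. The remainder $e$ adds at most $2\|e\|_1$, and (a) follows. □

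## A.4 Lemmas A.2 and A.3

The first lemma says that $\Delta\theta$ cannot concentrate near a point without disagreeing in sign with $u$. The second deduces that it cannot seek out the large values of the noise. Write $\operatorname{gap}_B$ for the part of the gap indexed by points of $B$.

**Lemma A.2.** *Let $I\subseteq B$ be concentric cubes of radii $1\le\rho'\le\rho/4$ and $\rho\ge4r$. Suppose $\beta\ge C_0\rho$ on $B$, for a large constant $C_0$. Then every $z=\Delta\theta$ satisfies*

$$\|z\|_{1,I}\lesssim(\rho'/\rho)\|z\|_{1,B}+\operatorname{gap}_B(z).$$

*Proof.* Each $u^j$ varies by at most $1/2$ on $B$. If $B\not\subseteq V$, then $|u^j|\le1/2$ on $B$, so $\|z\|_{1,B}\le2\operatorname{gap}_B(z)$ and we are done.

Otherwise, center $B$ at the origin. By symmetry it suffices to bound $z^1$. Choose a sign $s$ with $su^1\ge-1/2$ on $B$. Then $\|(sz^1)_-\|_{1,B}\le2\operatorname{gap}_B(z)$.

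Fix $x_3,\dots,x_d$, and let $B'$ be the resulting two-dimensional slice of $B$. Take a cutoff $0\le\phi\le1$ that equals one on $[-\rho/4,\rho/4]$, vanishes outside $[-\rho/2,\rho/2]$, and has $r$th differences $O(\rho^{-r})$. Put

$$m(x_2)=\sum_{x_1}\phi(x_1)\,s\,z^1(x).$$

Since $D_2^rz^1=D_1^rz^2$, summation by parts gives $\|D_2^rm\|_1\lesssim\rho^{-r}\|z\|_{1,B'}$ on $[-\rho,\rho]$. The univariate Sobolev inequality then gives

$$\|m\|_\infty\lesssim\rho^{-1}\|m\|_1+\rho^{r-1}\|D_2^rm\|_1\lesssim\rho^{-1}\|z\|_{1,B'}.$$

Moreover,

$$\sum_{x_1}\phi|z^1|=m(x_2)+2\sum_{x_1}\phi\,(sz^1)_-.$$

Sum over $|x_2|\le\rho'$ and then over slices. □

**Lemma A.3.** *There is a random $\gamma:V\to[0,\infty)$, with $\mathbb E\gamma(x)\lesssim1$ and $\mathbb E\|\gamma\|_2\lesssim\|\beta^{-r}\|_2$, such that with probability at least $0.9$, every $z=\Delta\theta$ satisfies*

$$\|Yz\|_1\lesssim\|z\|_1+\sqrt{\log n}\,\operatorname{gap}(z)+\|\gamma z\|_1.$$

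*Proof.* Let $m$ range over powers of two, starting from a large constant $m_0$. Let $S_m$ be the set of lowest corners of boxes with $X_Q>m$ and $\ell_Q\le(2m)^4$. Distinct sites belong to $S_m$ independently, each with probability at most $e^{-cm^2}$. We claim that

$$Y(x)\lesssim1+\sum_mm\,1\{\operatorname{dist}(x,S_m)\le32m^4\}. \tag{A.5}$$

Indeed, boxes with $X_Q\le\max(m_0,\ell_Q^{1/4})$ contribute $O(1)$. Among the other boxes containing $x$, take one with the largest $X_Q$, and choose $m$ with $m<X_Q\le2m$. Together these boxes contribute $O(m)$, and the corner of the chosen one lies in $S_m$ within distance $32m^4$ of $x$.

Fix $m$. We split $S_m$ into well separated islands, following the construction in [8], which goes back to Gács. Put $\rho_0=32m^4$, $\rho_{i+1}=2^im^2\rho_i$, $S^0=S_m$, and

$$S^{i+1}=\{x\in S^i:\ \rho_i<|x-x'|\le\rho_{i+1}/4\text{ for some }x'\in S^i\}.$$

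The event $x\in S^i$ depends only on sites within distance $\rho_i/2$ of $x$. Hence $p_i=\max_x\mathbb P(x\in S^i)$ satisfies $p_{i+1}\le\rho_{i+1}^dp_i^2$. As $\sum_i2^{-i}\log\rho_i\lesssim\log m$ and $m_0$ is large,

$$p_i\le\exp(-c\,2^im^2). \tag{A.6}$$

Choose a maximal subset of $S^i\setminus S^{i+1}$ whose points are more than $\rho_i$ apart. By the definition of $S^{i+1}$, they are then more than $\rho_{i+1}/4$ apart. Around each chosen point place a cube $I$ of radius $2\rho_i$ and a cube $B$ of radius $\rho_{i+1}/8$. The cubes $B$ are disjoint. The cubes $I$ cover the $\rho_0$-neighborhood of $S^i\setminus S^{i+1}$.

Let $E_{m,i}$ be the union of those $I$ for which the condition on $\beta$ in Lemma A.2 fails. By that lemma, the $\ell_1$ norm of $z$ on the neighborhood is

$$\lesssim2^{-i}m^{-2}\|z\|_1+1\{S^i\ne\emptyset\}\operatorname{gap}(z)+\|z\|_{1,E_{m,i}}.$$

Multiply by $m$, sum over $m$ and $i$, and use (A.5). The first terms sum to $O(\|z\|_1)$.

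For the second terms, (A.6) and a union bound show that, with probability at least $0.9$, $S^i$ is empty whenever $2^im^2>C\log n$. Their coefficients then sum to at most

$$\sum_mm\cdot\#\{i\ge0:2^im^2\le C\log n\}\lesssim\sqrt{\log n}.$$

The third terms sum to $\|\gamma z\|_1$, where $\gamma=\sum_{m,i}m1_{E_{m,i}}$. At most $C\rho_{i+1}^{2r}\|\beta^{-r}\|_2^2$ sites have $\beta<C_0\rho_{i+1}$. Therefore

$$\mathbb P(x\in E_{m,i})\lesssim p_i\rho_i^d,\qquad\mathbb E|E_{m,i}|\lesssim p_i\rho_{i+1}^{2d+2r}\|\beta^{-r}\|_2^2.$$

Both moment bounds on $\gamma$ follow from (A.6) and the triangle inequality. □

## A.5 Proof of Lemma 2

Work on $\mathbb T$, where $\|\mu\|_1\lesssim C_n$. For a box $Q$ of side $\ell$, define

$$\theta_Q=\psi_\ell*\big(1_Q\cdot(\psi_\ell*\theta_0)\big),\qquad\tau_Q=\lambda^{-1}\ell^r\max_Q|\psi_\ell*\theta_0|.$$

Then $\theta_0$ is its mean plus $\sum_Q\theta_Q$. By (A.1), $\Delta(\theta_Q|_V)$ is a bump of width $\ell$ and height $C\tau_Q\lambda\ell^{-2r}$. Its center may be reflected into $V$, since this does not increase distances to points of $V$.

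Let $\Psi(\tau)=\min(\tau^{1+\delta},\tau^{1-\delta})$. The main step is to prove

$$\sum_Q\ell_Q^{d-2r}\Psi(\tau_Q)\lesssim C_n/\lambda. \tag{A.7}$$

**A weak-type bound.** We first define masses $m_Q$ such that

$$\sum_{Q:\ m_Q>s\ell_Q^{d-2r}}\ell_Q^{d-2r}\lesssim C_n/s\qquad\text{for all }s>0. \tag{A.8}$$

If $d<2r$, take $m_Q=\|\mu\|_{1,Q}$. The minimal boxes in the sum are disjoint, so they contribute $O(C_n/s)$. Every other box in the sum is an ancestor of a minimal one, and the weights decay geometrically along ancestors. This proves (A.8).

If $d>2r$ and $k$ is even, write $\mu=D\varphi$ and fix a median of $\varphi$ on each box. Let $\omega_Q$ be the largest absolute difference between the median on $Q$ and the median on a child of $Q$ or on an adjacent box of the same side. Take $m_Q=\ell_Q^{d-1}\omega_Q$.

With probability at least $c$, the values of $\varphi$ at two independent uniform points of $Q^+$ differ by at least $\omega_Q$. Pass from one point to the other by changing one coordinate at a time. Each step runs along a uniformly distributed axis-parallel line of $Q^+$. So at least $c\ell_Q^{d-1}$ such lines carry variation at least $\omega_Q/d$ inside $Q^+$.

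It follows that the left side of (A.8) is at most a constant times

$$\sum_{\text{lines}}\ \sum_{J}\ell_J^{1-2r}\,1\{\text{variation of }\varphi\text{ on }J\text{ exceeds }cs\ell_J^{1-2r}\}.$$

Here $J$ runs over the one-dimensional boxes of the line, and each edge is assigned to its lower endpoint. Since $1<2r$, the preceding argument bounds the inner sum by $C/s$ times the variation on the line. Summing over lines proves (A.8).

Put $\sigma_Q=m_Q/(\lambda\ell_Q^{d-2r})$. Summing (A.8) over dyadic values of $s$ gives

$$\sum_Q\ell_Q^{d-2r}\Psi(\sigma_Q)\lesssim C_n/\lambda. \tag{A.9}$$

**From masses to coefficients.** For boxes with $\ell_Q=2^i\ell_{Q'}$, write $t=1+\operatorname{dist}(Q,Q')/\ell_Q$. We claim that

$$\tau_Q\lesssim\sum_{Q'}a_{QQ'}\sigma_{Q'},\qquad a_{QQ'}=2^{-i(1+d-2r)}t^{-M}\le1, \tag{A.10}$$

where the sum uses only $i=0$ if $d<2r$, and all $i\ge0$ otherwise.

We have $\psi_\ell*\theta_0=K*\mu$, where $K$ obeys (A.1) with $s=r$. This proves the claim for $d<2r$.

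In the other case, write $\varphi$ as its piecewise median at side $\ell$ plus the successive changes of median at finer sides. The gradient of the first part has mass $O(m_{Q'})$ on each box $Q'$ of side $\ell$. The change within a box $Q'$ has $\ell_1$ norm $O(\ell_{Q'}m_{Q'})$. For these terms we move $D$ onto $K$, which gains a factor $1/\ell$. This proves (A.10).

Next, for weights $0<c_p\le1$ with bounded sum, and numbers $x_p\geq0$,

$$\Psi\Big(\sum_px_p\Big)\lesssim\sum_pc_p^{-\delta}\Psi(x_p).$$

This follows from Hölder's inequality for the terms $x_p\le1$, and from subadditivity of $x^{1-\delta}$ for the others. Also $\Psi(bx)\le b^{1-\delta}\Psi(x)$ for $b\le1$. Apply these facts to (A.10), with weights $(2^it)^{-d-1}$. For large $M$,

$$\sum_Q\ell_Q^{d-2r}\Psi(\tau_Q)\lesssim\sum_{Q'}\ell_{Q'}^{d-2r}\Psi(\sigma_{Q'})\sum_{i\ge0}2^{-i(1-2d\delta)}.$$

Together with (A.9), this proves (A.7).

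**The decomposition.** Let $\bar\theta$ be the restriction to $V$ of

$$\theta_0-\sum_{\ell_Q\le h,\ \tau_Q\le1}\theta_Q.$$

Since $\sum_\ell\hat\psi_\ell^2\le1$, Plancherel's identity and (A.7) give

$$\|\bar\theta-\theta_0\|_2^2\lesssim\lambda^2\sum_{\tau_Q\le1}\ell_Q^{d-2r}\tau_Q^2\lesssim\lambda C_n.$$

By (A.7) again, the bumps with $\ell_Q\le h$ and $\tau_Q>1$ cost $O(\lambda C_n)$ in (2). If $d>2r$, then $h=\infty$ and the proof is complete.

If $d<2r$, it remains to decompose $F=\Delta\sum_{\ell_Q>h}\theta_Q$, which we compute on $\mathbb T$. We have $F=K*\mu$, where $K$ has a bounded symbol and $|DK(x)|\lesssim(h+|x|)^{-d-1}$. Such convolution operators are of weak type $(1,1)$ uniformly in $N$ and $h$, by the Calderón–Zygmund theorem [14]. Thus

$$\#\{x:|F(x)|>s\}\lesssim C_n/s.$$

The bound on $DK$ also gives

$$\sum_{\ell_Q=h}h^{d+1}\max_{Q^+}|DF|\lesssim C_n.$$

For boxes of side $h$, put $t_Q=\max_{Q^+}(|F|+h|DF|)$. Since $t_Q\lesssim\min_Q|F|+h\max_{Q^+}|DF|$, the last two displays imply

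$$h^d\,\#\{Q:t_Q>s\}\lesssim C_n/s.$$

A partition of unity at scale $h$ writes $F$ as a sum of bumps of width $h$ and heights $Ct_Q$. Summing the last bound over dyadic $s$ shows that those with $t_Q>\lambda h^{-2r}$ cost $O(\lambda C_n)$ in (2). Put the others into $e$. Then $\lambda\|e\|_1\lesssim n\lambda^2h^{-2r}\asymp nh^{-d}$. □

## A.6 Proof of Theorem 2

Part (i) follows from Theorem 1(i) and Lemma 2, since the stated $\lambda$ makes $\lambda C_n\asymp nh^{-d}$.

For even $k$, part (ii) follows from Theorem 1(ii), Lemma 2, and the bound $\|\Delta\theta_0\|_1\lesssim C_n\sqrt{\log n}$ of Lemma 1. For odd $k$, take $\bar\theta=\theta_0$ and $e=\Delta\theta_0$ in (2), and use Lemma 1. □

## A.7 Proof of Theorem 3

We treat three ranges of $\lambda$.

**Small $\lambda$.** The optimality conditions give $\|y-\hat\theta\|_\infty\le d2^r\lambda$. Suppose $\lambda\le c_1\sqrt{\log n}$, with $c_1$ small in terms of $a$. At $\theta_0=0$,

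$$\mathbb E\|\hat\theta\|_2^2\ge n\,\mathbb P(|\epsilon_1|>d2^r\lambda+1)\ge n^{1-a/2}\gtrsim C_n(\log n)^{3/2}.$$

**Large $\lambda$.** Suppose $\lambda\ge\log^3n$. Let $\theta_0=\Delta^Tu$, where $u$ equals $\log^2n$ on $\lfloor cC_n/\log^2n\rfloor$ interior rows with disjoint supports, and vanishes elsewhere. Then $\theta_0\in\mathcal T(C_n)$ and $\Pi_V\theta_0=0$.

With probability at least $1/2$ we have $\max Y\lesssim\sqrt{\log n}$. On this event (A.4) gives $\langle y-\Pi_Vy,v\rangle\le\lambda\|\Delta v\|_1$ for all $v$. Hence $\hat\theta=\Pi_Vy$, and the squared error is at least $\|\theta_0\|_2^2\asymp C_n\log^2n$.

**Intermediate $\lambda$: the signal.** Suppose $c_1\sqrt{\log n}\le\lambda\le\log^3n$. Let $\rho\asymp n^\eta$ be a power of two, with $0<\eta\le a/(2d)$ to be chosen. Write $x=(x',x'')\in\mathbb Z^{2r}\times\mathbb Z^{d-2r}$, and let $B_s=\{|x|\le s\}$. With $g$ from Lemma A.4, put

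$$\theta^*(x)=c_2\lambda\,g(x')\,\chi(x/\rho),$$

where $\chi$ is a smooth cutoff equal to one on $[-2,2]^d$ and supported in $[-3,3]^d$. Lemma A.4 and the product rule give

$$\|G\theta^*\|_1\lesssim\lambda\rho^{d-2r},\qquad\|\theta^*\|_{2,B_\rho}^2\asymp\|\theta^*\|_2^2\asymp\lambda^2\rho^{d-2r}\log\rho. \tag{A.11}$$

Let $\theta_0$ consist of $J=\lfloor cC_n/(\lambda\rho^{d-2r})\rfloor$ translates of $\theta^*$, centered in disjoint cubes of side $7\rho$ inside $V$. The assumptions on $C_n$ ensure that $J\ge1$ and that the cubes fit. For small $c$, we have $\theta_0\in\mathcal T(C_n)$.

Fix one translate and move its center to the origin. We claim that, with probability at least $1/2$,

$$|\langle y,v\rangle|\le(\lambda/2)\|\Delta v\|_1\quad\text{for all }v\text{ supported in }B_{2\rho}. \tag{A.12}$$

For the signal, apply Lemma A.4(c) on each slice with $x''$ fixed. This gives the bound with $\lambda/4$ when $c_2$ is small.

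For the noise, write $\epsilon1_{B_{2\rho}}=\Delta^T\zeta$ on $\mathbb Z^d$, with $\zeta=\Delta(\Delta^T\Delta)^{-1}(\epsilon1_{B_{2\rho}})$. This multiplier is $O(|\xi|^{-r})$, which is square integrable because $d>2r$. The entries of $\zeta$ are therefore Gaussian with bounded variance. With probability at least $1/2$, their largest absolute value on $B_{3\rho}$ is $O(\sqrt{\log\rho})$. This is at most $\lambda/4$ for small $\eta$, which proves (A.12).

**Intermediate $\lambda$: the signal is erased.** Assume (A.12). Let $\rho\le s<t\le2\rho$ be integers with $t-s\ge2r$. Take a cutoff $0\le w\le1$ that equals one on $B_s$, vanishes outside $B_{t-r}$, and has differences of order $q\leq r$ bounded by $C(t-s)^{-q}$. Put $\Gamma=\Delta(w\hat\theta)-w\Delta\hat\theta$.

Testing optimality against $(1-w)\hat\theta$, and then using (A.12), gives

$$\langle w,\hat\theta^2\rangle+\lambda\|w\Delta\hat\theta\|_1\le\langle y,w\hat\theta\rangle+\lambda\|\Gamma\|_1\le\tfrac\lambda2\|w\Delta\hat\theta\|_1+\tfrac{3\lambda}2\|\Gamma\|_1.$$

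By the product rule, $\Gamma$ involves only differences $D_j^q\hat\theta$ with $q<r$, with coefficients $O((t-s)^{q-r})$. On an interval of length at least $b\geq 2r$, we have the standard interpolation inequality

$$b^{q-r}\|D^qf\|_1\le\kappa\|D^rf\|_1+C_\kappa b^{-r}\|f\|_1\qquad(q<r,\ \kappa>0).$$

Let $\Phi(s)$ be the part of $\lambda\|\Delta\hat\theta\|_1$ coming from rows of $\Delta$ supported in $B_s$. Applying interpolation on each line, with $b=t-s$ and small $\kappa$, we obtain

$$\|\hat\theta\|_{2,B_s}^2+\Phi(s)\le2^{-r-1}\Phi(t)+C\lambda(t-s)^{-r}\|\hat\theta\|_{1,B_{2\rho}}.$$

Iterate along the radii $s_i=2\rho-2^{-i}\rho$ until the spacing falls below $2r$. Bound the last term by $\Phi(2\rho)\lesssim\lambda\|\hat\theta\|_{1,B_{2\rho}}$. The resulting geometric sum gives

$$\|\hat\theta\|_{2,B_\rho}^2\lesssim\lambda\rho^{-r}\|\hat\theta\|_{1,B_{2\rho}}\lesssim\lambda\rho^{d/2-r}\|\hat\theta\|_{2,B_{2\rho}}.$$

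Let $H=\|\theta^*\|_{2,B_\rho}$. If $\|\hat\theta-\theta_0\|_{2,B_{2\rho}}\le H/2$, the last display and (A.11) would give $H^2\lesssim H^2/\sqrt{\log\rho}$, which is false for large $n$.

Each translate therefore contributes expected squared error at least $H^2/8$. The total is

$$\gtrsim JH^2\asymp\lambda C_n\log n\gtrsim C_n(\log n)^{3/2}.\qquad\square$$

## A.8 Lemma A.4

The signal above is a truncated Green's function. Its squared norm grows logarithmically, while its norm dual to the KTF penalty stays bounded. Part (c) is a discrete form of the cancellation argument in [4].

**Lemma A.4.** *Let $r$ be even and let $\rho$ be a large power of two. There is $g:\mathbb Z^{2r}\to\mathbb R$ such that:*

*(a) $\|L^{r/2}g\|_1\lesssim1$, and $\|D^\alpha g\|_1\lesssim\rho^{r-|\alpha|}$ for $|\alpha|<r$;*

*(b) $\|g\|_2^2\asymp\log\rho$, and $\sum_{|x|>\rho}g(x)^2\lesssim1$;*

*(c) $g=\Delta^Tu$ for some $u$ with $\|u\|_\infty\lesssim1$.*

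*Proof.* Work in dimension $2r$. Let $g_\ell=L^{-r/2}(\psi_\ell*\psi_\ell)$ and $g=\sum_{\ell\le\rho}g_\ell$. The symbol of $L^{r/2}g$ is one minus a smooth cutoff at scale $1/\rho$, so its kernel has bounded $\ell_1$ norm. The other bounds in (a) and the tail bound in (b) follow from (A.1) with $s=r$. Plancherel's identity gives

$$\|g\|_2^2\asymp\int_{1/\rho\le|\xi|\le\pi}|\xi|^{-2r}\,d\xi\asymp\log\rho.$$

For (c), write $g_\ell=\Delta^TK_\ell$ with $K_\ell=\Delta(\Delta^T\Delta)^{-1}g_\ell$. By (A.1) with $s=2r$,

$$|K_\ell(x)|\lesssim(1+|x|/\ell)^{-M},\qquad|DK_\ell|\lesssim1/\ell.$$

These kernels accumulate at the origin, so we cancel their values there using elements of the null space of $\Delta^T$.

For each $j$, choose $i\ne j$. Let $p(x)=\chi(x/\ell)\,x_i^r/r!$, with $\chi$ a cutoff as in Section A.7, and set

$$\nu_{\ell,j}=\big((D_i^r)^Tp\big)e_j-\big((D_j^r)^Tp\big)e_i,$$

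where $e_i,e_j$ are coordinate vectors. Differences commute, so $\Delta^T\nu_{\ell,j}=0$. The field $\nu_{\ell,j}$ is bounded, is supported in $|x|\lesssim\ell$, and equals $e_j$ for $|x|\le2\ell-r$.

Hence $u_\ell=K_\ell-\sum_jK_\ell^j(0)\nu_{\ell,j}$ satisfies $\Delta^Tu_\ell=g_\ell$ and

$$|u_\ell(x)|\lesssim\min\Big(\frac{1+|x|}{\ell},\frac{\ell}{1+|x|}\Big).$$

The sum over dyadic $\ell\le\rho$ is uniformly bounded. □

## A.9 Proof of Corollary 1

For $d<2r$, Theorem 5 of [15] gives $R(\mathcal T(C_n))\gtrsim(C_n/n)^{2d/(2r+d)}$ in the stated range. This matches Theorem 2(i).

Let $d>2r$. Since $\|G\theta\|_1\lesssim\|\theta\|_1$, the class contains an $\ell_1$ ball of radius $cC_n$. For $n^a\le C_n\le n^{1-a}$, that ball has minimax risk of order $C_n\sqrt{\log n}/n$ [3]. For even $k$, this matches Theorem 2(ii).

For odd $k$, GTF attains this rate by the argument of [18]. The normalized cosine eigenvectors of $L$ have entries $O(n^{-1/2})$, and $\operatorname{tr}((L^\dagger)^r)\lesssim n$ because $d>2r$. The entries of $G^\dagger\epsilon$ thus have bounded variance, so $\|G^\dagger\epsilon\|_\infty\le C\sqrt{\log n}$ with probability at least $3/4$. On this event, the basic inequality for GTF with $\lambda=C\sqrt{\log n}$ gives squared error $O(1+\lambda C_n)$. Gaussian concentration gives the same bound in expectation.

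Hence $R(\mathcal T(C_n))\asymp C_n\sqrt{\log n}/n$, while Theorems 2(ii) and 3 show that the best tuned KTF has risk of order $C_n(\log n)^{3/2}/n$. □
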